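# A Short Proof of the Link Between L1-PCA and ICA

Claude

*Autonomous unpublished manuscript*

**Abstract**—Martín-Clemente and Zarzoso showed that an independent source in a whitened mixture is a strict local maximizer or minimizer of the L1-norm principal component analysis (L1-PCA) criterion, according to whether its density at the origin lies below or above half its mean absolute value. Their proof computes the Hessian of a Lagrangian through conditional distributions and derivatives of Dirac's delta. This note obtains the theorem from one exact identity and one application of dominated convergence. The criterion is never differentiated, and no moments beyond the second are needed. The same argument covers infinite densities and, for a class of sources that includes the uniform distribution, gives an explicit region of optimality.

**Index Terms**—Independent component analysis, principal component analysis, L1-norm, local extrema, least absolute deviations

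## 1 Introduction

Many methods of multivariate analysis select a projection of the data by optimizing a scalar criterion. *L1-norm principal component analysis (L1-PCA)* uses the mean absolute value of the projection, which is less sensitive to outliers than the variance [5], [6]. *Independent component analysis (ICA)* looks instead for projections that are statistically independent [1]. Criteria of L1 type have been proposed for both tasks [3].

Martín-Clemente and Zarzoso made the connection precise. Their main result [7, Theorem 5] states when the independent components of whitened data are strict local maxima of the L1 criterion, and when they are strict local minima. This note gives a much shorter proof. Averaging first over the source of interest turns the increment of the criterion into the difference of two terms. One is an average of the source density, and the other comes from the unit-norm constraint. Their limits are the two quantities that the theorem compares.

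Section 2 states the theorem and reviews earlier arguments. Section 3 contains the new proof and two by-products. Section 4 works through examples, and Section 5 concludes. The proof of the theorem consists of Sections 3.1 and 3.2 and the few lines of Appendix A.

Notation follows [7]. Vectors and matrices are in boldface, $(\cdot)^\dagger$ is transposition, $\mathrm{E}\{\cdot\}$ is expectation, and $\mathbf{e}_i$ is the $i$th coordinate vector. Integrals are oriented, so $\int_0^t=-\int_t^0$ for $t<0$.

## 2 Problem Formulation and Assumptions

### 2.1 L1-PCA Under the ICA Model

The observations are $\mathbf{z}=\mathbf{Q}\mathbf{s}\in\mathbb{R}^N$, $N\ge2$, under the usual hypotheses:

- A1) The sources $s_1,\dots,s_N$ are independent, with $\mathrm{E}\{s_n\}=0$ and $\mathrm{E}\{s_n^2\}=1$.
- A2) The observations are white, so that $\mathbf{Q}$ is orthogonal.

In its population form, L1-PCA optimizes $\mathrm{E}\{|\mathbf{w}^\dagger\mathbf{z}|\}$ over unit vectors $\mathbf{w}$. With $\mathbf{g}=\mathbf{Q}^\dagger\mathbf{w}$, this amounts to optimizing

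$$\Upsilon(\mathbf{g})=\tfrac12\,\mathrm{E}\{|\mathbf{g}^\dagger\mathbf{s}|\},\qquad \|\mathbf{g}\|_2=1. \tag{1}$$

Source $s_i$ is extracted at $\mathbf{g}=\pm\mathbf{e}_i$. We fix $i$ and let $f_i$ and $F_i$ be the density and the distribution function of $s_i$. The other sources need not have densities. Since $s_i$ has zero mean,

$$\mu:=\int_0^\infty x f_i(x)\,\mathrm{d}x=\tfrac12\,\mathrm{E}\{|s_i|\}=\Upsilon(\pm\mathbf{e}_i).$$

### 2.2 The Link Between L1-PCA and ICA

The theorem involves $f_i(0)$. A density can be altered at a single point without changing the distribution, so this value must be given a meaning. We only ask that it be the derivative of $F_i$ at that point:

- A3) $f_i(0)=\lim_{x\to0}D(x)\in[0,+\infty]$, where $D(x):=[F_i(x)-F_i(0)]/x$.

This holds whenever $f_i$ is continuous at the origin, which [7] assumes implicitly when integrating $f_i$ against Dirac's delta. Densities that violate A3 are treated in Sections 3.3 and 4.2.

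**Theorem 1 ([7, Theorem 5]).** *Under A1–A3, criterion (1) behaves as follows on the unit sphere.*

- *C1) When $f_i(0)<\mu$, it has strict local maxima at $\pm\mathbf{e}_i$.*
- *C2) When $f_i(0)>\mu$, it has strict local minima at $\pm\mathbf{e}_i$.*

### 2.3 Earlier Arguments

Hyvärinen and Oja [2] proved the analogous result for $\mathrm{E}\{G(\mathbf{g}^\dagger\mathbf{s})\}$ with $G$ smooth, by a Taylor expansion around $\mathbf{e}_i$. See also [11], and [10] for the entropy criterion. As explained in [7, Section 2.3], setting $G(y)=|y|$ formally in their result predicts C1 and C2 but does not prove them. Smoothing the absolute value does not by itself close this gap, because strict local extrema need not survive a limit.

The proof in [7] has three stages.

1. The criterion is written in terms of conditional means, and then of double integrals (Lemma 2, Theorems 2 and 3, and Appendices A–C there).
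2. These integrals are differentiated to verify the Lagrange conditions and find the multiplier.
3. They are differentiated again, with the density of the interference replaced by Dirac's delta (Appendix D there). The second-order test for constrained extrema is then applied.

A sequel [8] considers data that are not white. We are not aware of a shorter published proof of Theorem 1.

Two ideas below are borrowed. From [2] comes the plan of perturbing $\mathbf{e}_i$ and letting independence remove the linear term. From least absolute deviations regression comes the observation that $t\mapsto\mathrm{E}\{|s_i-t|\}$ has a quadratic expansion although the absolute value does not; see Pollard [9]. In particular, eq. (8) is an averaged form of the identity commonly named after Knight [4]. Our contribution is to combine these ideas in the exact formula (5), which replaces all three stages above. No result of the cited papers is assumed.

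## 3 ICA via L1-PCA: A Direct Proof

Since $\Upsilon(-\mathbf{g})=\Upsilon(\mathbf{g})$, it suffices to work near $\mathbf{e}_i$. Let $\mathbf{g}$ be a unit vector with $0<g_i<1$.

### 3.1 An Exact Expression for the Criterion

Write $\mathbf{g}^\dagger\mathbf{s}=g_i(s_i-b)$, where $b:=-\sum_{n\ne i}g_ns_n/g_i$ is the interference. By A1, $b$ has zero mean and is independent of $s_i$. By A1 and the Cauchy–Schwarz inequality,

$$\sigma^2:=\mathrm{E}\{b^2\}=\frac{1-g_i^2}{g_i^2},\qquad |b|\le\sigma\|\mathbf{s}\|_2. \tag{2}$$

For $t\neq0$, define

$$q(t):=\frac{2}{t^2}\int_0^t[F_i(x)-F_i(0)]\,\mathrm{d}x=\int_0^1 2v\,D(tv)\,\mathrm{d}v. \tag{3}$$

The first integrand is at most one in absolute value, and the second form shows that $q(t)$ is an average of $D\ge0$ between $0$ and $t$. Hence

$$0\le q(t)\le 2/|t|,\qquad \lim_{t\to0}q(t)=f_i(0). \tag{4}$$

The product $t^2q(t)$ is taken to be zero at $t=0$.

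**Lemma 1.** *Under A1, with $m(\mathbf{g}):=\mathrm{E}\{b^2q(b)\}/\sigma^2$,*

$$\frac{\Upsilon(\mathbf{g})-\Upsilon(\mathbf{e}_i)}{1-g_i^2}=\frac{m(\mathbf{g})}{2g_i}-\frac{\mu}{1+g_i}. \tag{5}$$

The computation is carried out in Appendix A.

### 3.2 Analysis of the Separating Solutions

It remains to find the limit of $m(\mathbf{g})$. Let $\mathbf{g}\to\mathbf{e}_i$ along any sequence. By (2), $\sigma\to0$, and so $b\to0$ for every value of $\mathbf{s}$. If $h$ is bounded and continuous on $\mathbb{R}$, then (2) also gives

$$\left|\frac{\mathrm{E}\{b^2h(b)\}}{\sigma^2}-h(0)\right|\le\mathrm{E}\big\{\|\mathbf{s}\|_2^2\,|h(b)-h(0)|\big\}\longrightarrow0. \tag{6}$$

The limit follows by dominated convergence, because $\mathrm{E}\{\|\mathbf{s}\|_2^2\}=N$.

If $f_i(0)$ is finite, (4) shows that $q$ extends to a bounded continuous function with $q(0)=f_i(0)$. Taking $h=q$ gives $m(\mathbf{g})\to f_i(0)$.

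If $f_i(0)=+\infty$, take $h=\min(q,c)$, with $h(0)=c$. Then $\liminf m(\mathbf{g})\ge c$ for every $c>0$, so again $m(\mathbf{g})\to f_i(0)$.

Since the sequence was arbitrary, (5) yields

$$\lim_{\mathbf{g}\to\mathbf{e}_i}\frac{\Upsilon(\mathbf{g})-\Upsilon(\mathbf{e}_i)}{1-g_i^2}=\frac{f_i(0)-\mu}{2}. \tag{7}$$

The denominator is positive. For all unit vectors $\mathbf{g}\ne\mathbf{e}_i$ close enough to $\mathbf{e}_i$, the numerator is therefore negative under C1 and positive under C2. This proves Theorem 1. ∎

For finite $f_i(0)$, eq. (7) also recovers two intermediate findings of [7]. The point $\mathbf{e}_i$ is stationary on the sphere, and the second derivative along every unit-speed great circle through it is $f_i(0)-\mu$.

### 3.3 Two By-Products

The next two results are not needed for Theorem 1. The first dispenses with A3, and so allows the density to jump at the origin.

**Corollary 1.** *Assume A1–A2. If $\limsup_{x\to0}D(x)<\mu$, then $\pm\mathbf{e}_i$ are strict local maxima of (1). If $\liminf_{x\to0}D(x)>\mu$, they are strict local minima.*

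The second uses the fact that (5) is exact. It gives a region of optimality that depends neither on $N$ nor on the other sources.

**Corollary 2.** *Assume A1–A2, and let $f_i\le M$ almost everywhere for some $M<\mu$. Then $\Upsilon(\mathbf{g})<\Upsilon(\mathbf{e}_i)$ for every unit vector satisfying*

$$\frac{M}{2\mu-M}<|g_i|<1.$$

Both are proved in Appendix B.

## 4 Illustrative Examples

### 4.1 Maxima and Minima

A uniform source on $[-\sqrt3,\sqrt3]$ has $f_i(0)=M=1/(2\sqrt3)$ and $\mu=3M/2$, so C1 holds. By Corollary 2, $\mathbf{e}_i$ is the unique maximizer on the whole cap $g_i>1/2$, whose angular radius is $60^\circ$.

A Laplacian source has $f_i(0)=1/\sqrt2=2\mu$, so C2 holds. The corner of its density plays no role in the proof. The product of two independent standard Gaussian variables has a density that tends to infinity at the origin, and it too gives a strict local minimum.

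### 4.2 A Density With a Jump

Theorem 1 would be false without some convention such as A3. Let $N=2$ and $i=1$, and let both sources have density $3/4$ on $[-1,0)$ and $1/12$ on $(0,3]$. This distribution has zero mean, unit variance and $\mu=3/8$. Its negative and positive parts contribute $1/4$ and $3/4$ to the variance.

Take $\mathbf{g}_\pm=(1,\mp\sigma)^\dagger/\sqrt{1+\sigma^2}$ with $0<\sigma\le1/3$. Then $b=\pm\sigma s_2$ lies in $[-1,1]$, where $q$ equals $3/4$ to the left of the origin and $1/12$ to the right. Therefore

$$m(\mathbf{g}_+)=\tfrac14\cdot\tfrac34+\tfrac34\cdot\tfrac1{12}=\tfrac14<\mu,\qquad m(\mathbf{g}_-)=\tfrac34\cdot\tfrac34+\tfrac14\cdot\tfrac1{12}=\tfrac7{12}>\mu.$$

By (5), $\Upsilon(\mathbf{g}_+)<\Upsilon(\mathbf{e}_1)<\Upsilon(\mathbf{g}_-)$ for all small $\sigma$. Thus $\mathbf{e}_1$ is not a local extremum. Yet C1 or C2 would hold if $f_1(0)$ were taken to be either one-sided limit, or their average.

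## 5 Conclusion

The link between L1-PCA and ICA established in [7] follows from identity (5) and a single limit, without conditional densities, Lagrange multipliers, Hessians or generalized functions. The identity also explains the two conditions. Adding interference raises the criterion at a rate set by $f_i(0)$, while restoring unit variance lowers it at a rate set by $\mu$. Like the original theorem, these results concern the population criterion, and they make no claim about global optimality or finite samples.

## Appendix A: Proof of Lemma 1

The function $x\mapsto\frac12|s_i-x|$ has slope $-\frac12$ for $x<s_i$ and $+\frac12$ for $x>s_i$. Hence, for every real $t$,

$$\tfrac12|s_i-t|=\tfrac12|s_i|+\int_0^t\left(\mathbf{1}_{\{s_i\le x\}}-\tfrac12\right)\mathrm{d}x.$$

The integrand is bounded, so we may take expectations under the integral. By (3),

$$\tfrac12\,\mathrm{E}\{|s_i-t|\}=\mu+\left(F_i(0)-\tfrac12\right)t+\tfrac12\,t^2q(t). \tag{8}$$

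As $b$ is independent of $s_i$, integrating (8) over the distribution of $b$ gives $\frac12\mathrm{E}\{|s_i-b|\}$. The linear term vanishes because $\mathrm{E}\{b\}=0$, and the last term is integrable because $0\le t^2q(t)\le2|t|$. Multiplying by $g_i$ and using (2),

$$\Upsilon(\mathbf{g})=g_i\left(\mu+\tfrac12\sigma^2m(\mathbf{g})\right)=g_i\mu+\frac{1-g_i^2}{2g_i}\,m(\mathbf{g}).$$

Subtracting $\Upsilon(\mathbf{e}_i)=\mu$ and dividing by $1-g_i^2$ gives (5). ∎

## Appendix B: Proofs of Corollaries 1 and 2

Eqs. (5) and (6) and the bound in (4) do not use A3.

*Corollary 1.* In the first case, choose $c$ with $\limsup_{x\to0}D(x)<c<\mu$. By (3), $q\le c$ near the origin. Thus $h=\max(q,c)$, with $h(0)=c$, is bounded and continuous, and (6) gives $\limsup m(\mathbf{g})\le c<\mu$. The right-hand side of (5) is then negative near $\mathbf{e}_i$.

In the second case, choose $\mu<c<\liminf_{x\to0}D(x)$ and $h=\min(q,c)$, again with $h(0)=c$. Now (6) gives $\liminf m(\mathbf{g})\ge c>\mu$, and the right-hand side of (5) is positive near $\mathbf{e}_i$. ∎

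*Corollary 2.* By symmetry, assume $g_i>0$. The bound $f_i\le M$ passes to the successive averages $D$, $q$ and $m$. The right-hand side of (5) is therefore at most $M/(2g_i)-\mu/(1+g_i)$, which is negative when $g_i>M/(2\mu-M)$. ∎
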